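\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Fewer than $\sqrt n$ Newton Systems Suffice for Linear Programming,\\ with Application to Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interior-point methods halve the duality gap of a linear program in $n$ variables by solving $O(\sqrt n)$ Newton systems. We show that the exponent $1/2$ is not optimal: there is a randomized algorithm that sees the constraint matrix only through such systems and needs $O(n^{0.4999})$ of them per halving, for every matrix. The bound carries over to Lasso up to logarithmic factors. The result concerns oracle complexity. The systems may have dense Hessians, and we do not bound the work between them.
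\end{abstract}

\section{Introduction}

In this paper we count the Newton systems needed to solve problems of the form
\begin{equation}\label{LP}
\text{minimize}\quad c^Tx\quad\text{subject to}\quad x\in x^0+\V,\quad x\ge0,\tag{LP}
\end{equation}
where $\V$ is a subspace of $\R^n$. Our main application is the Lasso problem
\begin{equation}\label{LS}
\text{minimize}\quad f(x)=\tfrac12\norm{Ax-b}^2\quad\text{subject to}\quad\norm x_1\le\tau.\tag{LS$_\tau$}
\end{equation}
The question is prompted by the hybrid method of van den Berg \cite{Berg}. That method spends its quasi-Newton iterations minimizing a quadratic over the current face, and it stops when a duality gap certifies the result. Suppose that every equality-constrained quadratic subproblem could be solved exactly at unit cost. How many would the best method need to reach a certified, accurate solution?

We formalize this with the \emph{Newton oracle} for $\V$. Given a positive definite matrix $M$ and a vector $z$, it returns
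\begin{equation}\label{oracle}
p=\mathop{\mathrm{argmin}}_{p\in\V}\ (p-z)^TM(p-z),\qquad\text{so that}\quad q:=M(z-p)\in\V^\perp .
\end{equation}
When $\V$ is the null space of a matrix, this is the usual saddle-point system with Hessian $M$. The oracle supplies the Newton step for any barrier, the steps of reweighted least squares and of ADMM, and, in the limit, exact minimization over the affine hull of a face. An algorithm has no other access to $\V$. Each call returns $n$ numbers, whereas $\V$ can have $n^2/4$ degrees of freedom.

When $\V$ and $\V^\perp$ both have dimension $\Theta(n)$, the best bound we know of is still Renegar's $O(\sqrt n)$ calls per halving of the gap \cite{Renegar}. We improve the exponent.

\begin{theorem}\label{main}
Suppose that $\norm c_\infty\le1$, that the feasible set of \eqref{LP} lies in $[0,1]^n$, and that the given point $x^0$ has smallest entry $x^0_{\min}>0$. For every $\epsilon\in(0,1/2)$ there is a randomized algorithm that returns a feasible $x$ and a dual slack $s\in c+\V^\perp$, $s\ge0$, with duality gap $x^Ts\le\epsilon$. For every such $\V$, its expected number of oracle calls is
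\[
O\Big(n^{0.4999}\log\frac{n}{\epsilon\,x^0_{\min}}\Big).
\]
\end{theorem}

To our knowledge this is the first exponent below $1/2$ for general linear programs. It rules out an $\Omega(\sqrt n)$ oracle lower bound for randomized algorithms at inverse-polynomial accuracy and conditioning. It does not give a faster solver. The algorithm comes from minimax and fixed-point arguments, some of its matrices $M$ are dense, and we have not tried to optimize the exponent.

\subsection{Paper outline}

Section~\ref{sec:back} reviews earlier bounds and collects two tools. Section~\ref{sec:alg} describes the algorithm and proves Theorem~\ref{main}. Section~\ref{sec:lasso} treats Lasso, and Section~\ref{sec:concl} concludes.

\subsection{Notations and definitions}

Products, quotients and square roots of vectors are taken entrywise. We write $\norm\cdot$ for the Euclidean or spectral norm, $\norm\cdot_F$ and $\norm\cdot_*$ for the Frobenius and nuclear norms, and $\norm z_M^2=z^TMz$. We use that $\norm{Y^TZ}_*\le\norm Y_F\norm Z_F$, and that the nuclear norm is at most the sum of the row norms or of the column norms. The unit vectors are $e_j$, and $C_{\J\K}$ is the submatrix with rows $\J$ and columns $\K$. Constants in $O(\cdot)$ are absolute.

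\section{Background}\label{sec:back}

\subsection{Earlier bounds}

A self-concordant barrier with parameter $\vartheta$ gives $O(\sqrt\vartheta)$ steps per halving, and already for a cube $\vartheta$ is at least the dimension \cite{NN}. Lee and Sidford \cite{LS} attain the square root of the rank up to logarithms. Todd and Ye \cite{TY} and Deza, Nematollahi and Terlaky \cite{DNT} prove polynomial lower bounds for classes of interior-point methods. Smaller exponents are known under structural assumptions, for instance for unit-capacity flows \cite{Madry} and for quadratic programs with M-matrices \cite{Vladu}. Sketching has been used to make interior-point iterations cheaper \cite{BLSS}; we use it to reduce their number. Related oracles, which return Hessians or matrix-vector products, are studied in \cite{AS,DEM}.

\subsection{Warm starts}

For $\mu>0$, the \emph{$\mu$-center} of a strictly feasible primal-dual pair of problems is the unique feasible pair $x^*,s^*>0$ with $x^*_js^*_j=\mu$ for all $j$. A feasible pair $x,s>0$ is \emph{$\mu$-centered} if $\norm{xs/\mu-\mathbf 1}\le1/4$. The following form of short-step path following is proved in Appendix~\ref{app}.

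\begin{lemma}\label{warm}
Let $\hat x,\hat s>0$ satisfy $\hat x\hat s=\mu\mathbf 1$; they need not be feasible. Put $K=(\hat s^Tx^*+\hat x^Ts^*)/\mu-2n$. From $(\hat x,\hat s)$ a $\mu$-centered pair can be found with $O(1+\sqrt K)$ calls.
\end{lemma}

\subsection{Random sketches}

An \emph{$r$-sketch} is a matrix $\Gamma$ with $r$ columns and independent entries $\pm r^{-1/2}$. The Hanson--Wright inequality \cite{RV} gives an absolute constant $c_0>0$ such that, for every fixed square matrix $\Psi$,
\begin{equation}\label{HW}
\Prob\big(|\tr\Psi(I-\Gamma\Gamma^T)|>u\big)\le2\exp\big(-c_0r\min\{u^2/\norm\Psi_F^2,\ u/\norm\Psi\}\big).
\end{equation}
In particular, for fixed $y$, the norm $\norm{\Gamma^Ty}$ is within a factor two of $\norm y$ except with probability $2e^{-\Omega(r)}$.

\section{Proposed algorithm}\label{sec:alg}

The algorithm works in phases. A phase starts from a feasible pair $x,s>0$ with all $x_js_j\in[\mu/4,4\mu]$. It predicts the $\mu$-center and then corrects the prediction with Lemma~\ref{warm}.

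Put $t=\sqrt n$. Scale the primal variables by $\sqrt{s/(n\mu x)}$ and the dual variables by $\sqrt{x/(n\mu s)}$. One call to the original oracle simulates a call for the scaled subspace, which we again denote by $\V$. Both current points become a known vector $v$ with entries in $[1/(2t),2/t]$, and the center satisfies
\[
x^*-v\in\V,\qquad s^*-v\in\V^\perp,\qquad x^*_js^*_j=1/n.
\]
Since $(x^*-v)^T(s^*-v)=0$, it lies in the known convex set
\[
\mathcal C=\{(X,S)>0\mid X_jS_j\ge1/n\text{ for all }j,\ \ v^T(X+S)=1+\norm v^2\}.
\]
On $\mathcal C$ we have $\norm{X+S}_1\le10t$, and all entries are at least $1/(10nt)$. Define
\[
g(X,S;Y,Z)=X^TZ+S^TY-2 .
\]
This function is affine in each pair. It is nonnegative on $\mathcal C\times\mathcal C$ by the arithmetic-geometric mean inequality, and there
\begin{equation}\label{self}
g(Y,Z;Y,Z)=2(Y-v)^T(Z-v).
\end{equation}
Assume that $n$ is large, and let $\lambda$ be an even integer in $[\frac12n^{1/8000},n^{1/8000}]$.

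\begin{theorem}\label{predict}
There is a randomized algorithm that makes $O(t\log^2n/\lambda)$ calls and returns $Y,Z>0$ with all $Y_jZ_j\ge1/n$. For every $\V$, with probability at least $1/2$, they satisfy $g(x^*,s^*;Y,Z)=O(\lambda^{-2})$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\hat x=\sqrt{Y/(nZ)}\le Y$ and $\hat s=\sqrt{Z/(nY)}\le Z$. If the prediction succeeds, then $K=O(n/\lambda^2)$ and Lemma~\ref{warm} completes the phase in $O(t/\lambda)$ calls. If the correction exceeds this budget, we predict again. A phase thus takes $O(n^{0.4999})$ calls in expectation. For bounded $n$ we use $\hat x=\hat s=\mathbf 1/t$ instead.

Start with cost and dual slack $c^0=1/x^0$, for which $x^0$ is the $1$-center. Double $\mu$ in each phase until $\mu\ge8/x^0_{\min}$. Replacing $s$ by $s+c-c^0$ now changes each $x_js_j$ by at most $\mu/4$ and makes the pair feasible for the cost $c$. Then halve $\mu$ in each phase until $2n\mu\le\epsilon$.
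\end{proof}

The rest of this section proves Theorem~\ref{predict}. We treat $\V$ as random and follow the conditional mean of the center. Its averaged primal and dual increments are nearly sparse and lie nearly in $\V$ and $\V^\perp$. A single initial sketch then forces all primal increments that can still occur to be nearly orthogonal to all dual increments that can still occur. Consequently there is one metric in which both kinds are short, and Newton systems in that metric make rapid progress.

\subsection{Reduction to a known prior}

Restrict all queries and outputs to the grid $2^{-n}\mathbb Z$, with entries bounded by $n^5$ and with $M\succeq n^{-4}I$. Round the replies to the same grid. For a fixed number of calls there are then finitely many deterministic algorithms. The subspaces fall into finitely many classes according to which algorithms succeed on them. By the minimax theorem it suffices to succeed with probability $1/2$ when $\V$ is drawn from an arbitrary known prior with finite support. This way of obtaining an algorithm is familiar from bandit optimization \cite{BE}.

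Let $\F_i$ be the transcript at time $i$, including all random choices so far. Put
\[
(X_i,S_i)=\Ex[(x^*,s^*)\mid\F_i]\in\mathcal C,\qquad U_i=X_i+S_i,\qquad R_j=\max_iU_{ij}.
\]
Let $P$ and $H=I-P$ be the orthogonal projectors onto $\V$ and $\V^\perp$.

After a query, we say that the vectors $p\in\V$ and $q\in\V^\perp$ in \eqref{oracle} are \emph{recorded}. They agree to within $n^{O(1)}2^{-n}$ for all subspaces consistent with the transcript. Up to errors of that size, every vector recorded by time $i$ therefore satisfies
\begin{equation}\label{rec}
q^T(X_i-v)=0,\qquad p^T(S_i-v)=0.
\end{equation}
We suppress these errors. They remain exponentially small, because we only form combinations with polynomially bounded coefficients and never normalize a vector shorter than $1/n$.

Write $h(i,i')=\norm{\sqrt{X_i}-\sqrt{X_{i'}}}^2+\norm{\sqrt{S_i}-\sqrt{S_{i'}}}^2$.

\begin{lemma}\label{mart}
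The following hold however the queries are chosen.
\begin{enumerate}
\item[(a)] $\Ex\sum_jR_j=O(t\log n)$.
\item[(b)] There is a nondecreasing sequence $\phi$, with total increase $O(t\log n)$, such that $\Ex\,h(i,i')\le\phi(i')-\phi(i)$ for $i\le i'$.
\item[(c)] Given $\F_i$, the expected number of later upcrossings of $[u,2u]$ by $U_{\cdot j}$ is at most $U_{ij}/u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), integrate the maximal inequality $\Prob(R_j\ge u)\le\min\{1,U_{0j}/u\}$ over $u\le10t$. For (b), take $\phi(i)=\Ex\sum_j(X_{ij}\log X_{ij}+S_{ij}\log S_{ij})$ and use $(\sqrt y-\sqrt z)^2\le y\log(y/z)-y+z$. Part (c) is Dubins' argument \cite{Dubins}: level $2u$ is reached with probability at most $U_{ij}/(2u)$, and each further upcrossing has conditional probability at most $1/2$.
\end{proof}

\subsection{Plain rounds}

A \emph{plain round} at time $i$ queries $X_i-v$ and $S_i-v$ with $M=I$, and counts as one time step. It records the residuals
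\[
a_i=H(X_i-v),\qquad a_i'=P(S_i-v).
\]
By \eqref{rec}, the $a_i$ from different plain rounds are orthogonal, and so are the $a_i'$.

Define $\omega(a)=\sum_jR_ja_j^2/\norm a^2$ if $\norm a\ge1/n$, and $\omega(a)=0$ otherwise. Bessel's inequality gives
\begin{equation}\label{bessel}
\textstyle\sum_a\omega(a)\le\sum_jR_j\qquad\text{over any orthogonal family of vectors }a.
\end{equation}
The \emph{size} of a plain round is $\sigma_i=1+\omega(a_i)+\omega(a_i')+h(i,i+1)$.

\begin{lemma}\label{plain}
In a plain round, $\norm{a_i},\norm{a_i'}\le\sigma_i$ and $X_i^TS_i=O(\sigma_i^{3/2}\sqrt t)$. If there are at most $t$ plain rounds, then $\Ex\sum_i\sigma_i=O(t\log n)$.
\end{lemma}

\begin{proof}
Residuals shorter than $1/n$ satisfy the bounds below trivially. Otherwise, \eqref{rec} and Cauchy--Schwarz give
\[
\norm{a_i}^2=a_i^T(X_i-X_{i+1})\le2\norm{a_i}\sqrt{\omega(a_i)h(i,i+1)}\le\norm{a_i}\sigma_i,
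\]
and $|a_i^TS_i|\le\norm{a_i}\sqrt{\omega(a_i)\norm{S_i}_1}=O(\sigma_i^{3/2}\sqrt t)$. The same holds for $a'_i$ with $X$ and $S$ exchanged. Now use $X_i^TS_i-1=a_i^T(S_i-v)+a_i'^T(X_i-v)$ and $\norm v\le2$. The last claim follows from \eqref{bessel} and Lemma~\ref{mart}.
\end{proof}

\subsection{Schedule of queries}

We use the parameters
\begin{gather*}
\ell=\lambda^8,\quad\Lambda=\lambda^9,\quad\eta=\lambda^{-3},\quad\alpha=\lambda^{-15},\quad\delta=\lambda^{-48},\quad E=\lambda^{208},\quad N=\sqrt E/\delta=\lambda^{152},\\
L=\Big\lceil\frac{t\log^2n}{\Lambda E}\Big\rceil,\quad k=\Big\lceil\frac{t\log n}{\alpha E}\Big\rceil,\quad d=\frac{200N^3t}{\alpha},\quad\nu=\Big\lceil\frac{\log n}{\delta^2}\Big\rceil,\quad r=\Big\lceil\frac{C_0k}{\delta^2}\Big\rceil,
\end{gather*}
where $C_0$ is a large constant. Recall that $t\ge\lambda^{4000}$.

\paragraph{Initial sketch.} Compute $H\Gamma_1,\dots,H\Gamma_\nu$ for independent $r$-sketches. Let $B_u$ be the conditional mean of $H$ after the first $u$ of these. Draw $u$ uniformly from $\{1,\dots,\nu\}$ and set $B=B_{u-1}$ and $B'=B_u$. Note that $0\preceq B\preceq I$.

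Throughout, $T$ ranges over $\{B,I-B\}$. For an index set $\D$, let $\Pi_\D$ be the projector onto the orthogonal complement of $\mathrm{span}\{e_j,Be_j\mid j\in\D\}$, and put
\[
C(T,\D)=T\,\Pi_\D(H-B).
\]
This matrix has norm at most one, and its rows indexed by $\D$ vanish.

\paragraph{Epochs.} The sketch is followed by $E$ epochs. At the starting time $i_0$ of an epoch, set
\[
\K=\{j\mid U_{i_0j}\ge\alpha\},\qquad\Omega=\diag(\Omega_j),\quad\Omega_j=\min\big\{E,\max\{1,U_{i_0j}/\Lambda\}\big\}.
\]
Then $|\K|\le10t/\alpha$, and $\Omega_j=1$ outside $\K$. The epoch has three stages.
\begin{enumerate}
\item \emph{Probing.} Set $\D_0=\K$. For $p=0,\dots,N-1$, multiply $H$ by a fresh $\lceil C_0\log n\rceil$-sketch supported on the rows $\K$. This gives estimates of the row norms of both matrices $C(T,\D_p)$, restricted to the columns $\K$. Form $\D_{p+1}$ by adding to $\D_p$ every row with an estimate of at least $1/N$.
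\item \emph{Waiting.} For $L\ell$ time steps, do a plain round if $X_i^TS_i>\lambda^4\sqrt t$, and otherwise do nothing. Let $i_1$ be the time at the end of this stage.
\item \emph{Blocks.} Run $L$ blocks. Each consists of $\ell$ plain rounds, then $\ell$ \emph{metric rounds}, then $\ell$ plain rounds. A metric round makes two calls, specified in Section~\ref{sec:metric}.
\end{enumerate}
The number of calls is at most $\nu r+O(EN\log n)+8EL\ell=O(t\log^2n/\lambda)$.

Let $\J$ be the set of $j\notin\K$ for which $U_{ij}\ge2\alpha$ at some time in the epoch. We call the epoch \emph{regular} if
\begin{enumerate}
\item[(R1)] $X_{i_1}^TS_{i_1}\le\lambda^4\sqrt t$ and $|\J|\le k$;
\item[(R2)] $\norm{C(T,\D)_{\J\J}}_*\le4\delta k$ for both $T$ and all $\D$ with $|\D|\le d$;
\item[(R3)] $|\D_N|\le d$, and $\norm{C(T,\D_p)_{j\K}}\le3/N$ for both $T$, all $p<N$, and all $j\notin\D_{p+1}\setminus\D_p$.
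\end{enumerate}

\subsection{Block vectors}

The objects in this subsection are functions of $\V$ and of the complete transcript. The algorithm will use only their conditional expectations. We describe the primal objects; the dual ones are obtained by exchanging $X$ with $S$ and $\V$ with $\V^\perp$.

\paragraph{Averaging.} In each of the two plain parts of a block, select the $\ell/2$ rounds of smallest size, breaking ties by time. Let $(X^-,S^-)$ and $(X^+,S^+)$ be the averages of $(X_i,S_i)$ over the selected rounds of the first and last part. Put $a^\pm=H(X^\pm-v)$. The block is \emph{calm} if each of the following quantities, and its dual counterpart, is at most $\Lambda=\ell\lambda$:
\begin{equation}\label{calm}
\textstyle\sum_{\text{plain rounds }i\text{ of the block}}\sigma_i,\qquad\omega(a^-),\qquad\omega(a^+),\qquad\norm{\sqrt{X^+}-\sqrt{X^-}}^2 .
\end{equation}
In a calm block the selected rounds have size at most $2\lambda$. Orthogonality of the residuals gives $\norm{a^\pm}=O(\lambda/\sqrt\ell)=O(\eta)$. Since $\Omega_j\le\min\{E,1+R_j/\Lambda\}$, also $\norm{a^\pm}_\Omega=O(\eta)$.

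\paragraph{Truncation.} For block $b$, obtain $x_b$ from $X^+-X^-$ by setting to zero the entries with $\max\{X_j^+,X_j^-\}<2\alpha/\Omega_j$. In a calm block the removed part has squared $\Omega$-norm at most $8\alpha\Lambda=8\eta^2$. Hence
\[
\varepsilon_b:=P(X^+-X^-)-x_b\qquad\text{satisfies}\qquad\norm{\varepsilon_b}_\Omega=O(\eta).
\]
For blocks that are not calm we set $x_b=\varepsilon_b=0$.

\paragraph{Orthogonalization.} We remove directions that repeat within an epoch, using the determinant potential from online regression \cite{CL}. Let
\[
\zeta_b=\begin{bmatrix}\Omega^{-1/2}x_b/\Lambda\\ \Omega^{1/2}\varepsilon_b/\eta\end{bmatrix},\qquad Q_b=I+\sum_{b'<b}\zeta_{b'}\zeta_{b'}^T,\qquad\tilde\zeta_b=Q_b^{-1}\zeta_b,\qquad\rho_b=\zeta_b^T\tilde\zeta_b .
\]
Then $\tilde\zeta_b=\zeta_b-\sum_{b'<b}\theta_{b'}\zeta_{b'}$ with $\theta_{b'}=\zeta_{b'}^T\tilde\zeta_b$, and $\norm{\tilde\zeta_b}^2+\norm\theta^2=\rho_b$. Let $\tilde x_b$ and $\tilde\varepsilon_b$ be the same combination of the vectors $x$ and $\varepsilon$, so that $\tilde x_b+\tilde\varepsilon_b\in\V$. Finally, set
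\[
x_b^\sharp=\tilde x_b+\tilde\varepsilon_b+a^+ .
\]

A block is \emph{good} if it is calm, its epoch is regular, and $\rho_b$ and its dual counterpart are at most a constant $C_1$, fixed in Lemma~\ref{good}. We denote this event by $\G_b$. In a good block,
\begin{equation}\label{sizes}
\norm{\tilde x_b}_{\Omega^{-1}}=O(\Lambda),\qquad\norm{x_b^\sharp-\tilde x_b}_\Omega=O(\eta),\qquad\norm{H\tilde x_b}=O(\eta).
\end{equation}
Summing the identity $Q_b^{-1}-Q_{b+1}^{-1}=\tilde\zeta_b\tilde\zeta_b^T/(1+\rho_b)$ over an epoch gives
\begin{equation}\label{frame}
\textstyle\sum_{b\text{ good}}\tilde x_b\tilde x_b^T\preceq O(\Lambda^2)\,\Omega .
\end{equation}
All $\tilde x_b$ are supported on $\K\cup\J$. Moreover, in a good block,
\begin{equation}\label{known}
X^+-v-x_b^\sharp=P(X^--v)+\textstyle\sum_{b'<b}\theta_{b'}(x_{b'}+\varepsilon_{b'}).
\end{equation}
The right-hand side is a combination, with bounded coefficients, of vectors $P(X_i-v)$ recorded before the metric rounds of block $b$.

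\subsection{Choice of the metric}\label{sec:metric}

For each epoch define
\[
C_x=n^{-4}I+\Ex\Big[\sum_b1_{\G_b}x_b^\sharp x_b^{\sharp T}\Bigm|\F_{i_1}\Big],
\]
and define $C_s$ likewise. Let $M$ be the positive definite solution of $MC_xM=C_s$, as in Nesterov--Todd scaling \cite{NT}. Then
\begin{equation}\label{fid}
\tr MC_x=\tr M^{-1}C_s=\norm{C_x^{1/2}C_s^{1/2}}_* .
\end{equation}
By \eqref{sizes}, both $C_x$ and $C_s$ have trace at most $n$, so $n^{-3}I\preceq M\preceq n^3I$. A metric round at time $i$ in block $b$ makes the queries $(M,y_i)$ and $(M,M^{-1}z_i)$, where
\begin{equation}\label{yz}
y_i=\Ex[1_{\G_b}x_b^\sharp\mid\F_i],\qquad z_i=\Ex[1_{\G_b}s_b^\sharp\mid\F_i].
\end{equation}

This definition is circular, since the expectations depend on the queries made in metric rounds. We resolve it by a fixed point with randomized rounding, a device also used in calibrated forecasting \cite{KF}.

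A \emph{strategy} assigns a distribution over pairs of grid queries to each transcript that precedes a metric round and is consistent with the prior. The strategies form a finite product of simplices. The conditional law of $\V$ given a transcript is the prior restricted to the consistent subspaces, whatever the strategy. Thus $X_i$, $S_i$, $\G_b$, $x_b^\sharp$ and $s_b^\sharp$, as functions of $\V$ and the transcript, do not depend on the strategy.

It follows that $M$, $y_i$ and $z_i$, computed by running a strategy onward from the relevant transcript, are continuous functions of that strategy. Round the entries of the resulting queries to neighboring grid points, independently and without bias, keeping $M$ symmetric. This defines a continuous map from strategies to strategies. We use a fixed point, which exists by Brouwer's theorem.

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{predict}]
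Fix a block, write $\G=\G_b$, and consider times $i$ from the start to the end of its metric rounds. Let $\pi_i=\Prob(\G\mid\F_i)$ and
\[
(Y_i,Z_i)=\Ex[(X^+,S^+)\mid\G,\F_i]\in\mathcal C,
\]
with $(Y_i,Z_i)=(X_i,S_i)$ if $\pi_i=0$.

Because $X^+$ is an average of later conditional means, \eqref{rec} shows that $Y_i-v$ is orthogonal to all vectors of $\V^\perp$ recorded by time $i$. By \eqref{known}, $\pi_i(Y_i-v)-y_i$ is a combination of recorded vectors of $\V$. Hence $y_i$ is also orthogonal to the recorded vectors of $\V^\perp$. Together with the dual statements and \eqref{self}, this gives
\begin{equation}\label{gap}
y_i^Tz_i=\pi_i^2(Y_i-v)^T(Z_i-v)=\tfrac12\pi_i^2\,g(Y_i,Z_i;Y_i,Z_i)\ge0 .
\end{equation}

The round at time $i$ records decompositions $y_i=p+M^{-1}q$ and $z_i=Mp'+q'$, with $p,p'\in\V$ and $q,q'\in\V^\perp$. Afterwards $q^T(y_{i+1}-p)=0$, so
\[
\norm{y_{i+1}-p}_M^2=(y_{i+1}-p)^TM(y_{i+1}-y_i).
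\]
Thus $\norm{y_{i+1}-p}_M\le\norm{y_{i+1}-y_i}_M$. Likewise $\norm{z_{i+1}-q'}_{M^{-1}}\le\norm{z_{i+1}-z_i}_{M^{-1}}$, and therefore
\[
y_{i+1}^Tz_{i+1}=(y_{i+1}-p)^T(z_{i+1}-q')\le\tfrac12\norm{y_{i+1}-y_i}_M^2+\tfrac12\norm{z_{i+1}-z_i}_{M^{-1}}^2 .
\]
The sequences in \eqref{yz} are martingales, and $M$ is determined by $\F_{i_1}$. Summing over the $L\ell$ metric rounds of an epoch gives
\[
\Ex\Big[\sum y_{i+1}^Tz_{i+1}\Bigm|\F_{i_1}\Big]\le\tfrac12\big(\tr MC_x+\tr M^{-1}C_s\big)=O(\eta\Lambda L),
\]
where the last step is \eqref{fid} and Lemma~\ref{nuclear} below.

The algorithm picks a metric round uniformly at random. It returns $(Y_i,Z_i)$, rounded up to the grid, where $i$ is the time just after that round. We have shown that $\Ex\,y_i^Tz_i=O(\eta\Lambda/\ell)=O(\lambda^{-2})$.

Lemma~\ref{good} below gives $\Prob(\G^c)\le0.02$, and so $\Prob(\pi_i<1/2)\le0.04$. Put $g^+=g(X^+,S^+;Y_i,Z_i)$. When $\pi_i\ge1/2$, equation \eqref{gap} gives
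\[
\Ex[1_\G\,g^+\mid\F_i]=\pi_i\,g(Y_i,Z_i;Y_i,Z_i)\le4y_i^Tz_i .
\]
By Markov's inequality, $g^+=O(\lambda^{-2})$ with probability at least $0.9$.

It remains to pass to $g^*=g(x^*,s^*;Y_i,Z_i)$. For each round $i'$ in the last part of the block, $g_{i'}:=g(X_{i'},S_{i'};Y_i,Z_i)$ equals $\Ex[g^*\mid\F_{i'}]$. Hence $\Prob(g^*>40g_{i'})\le1/40$. With probability at least $0.9$, the inequality $g^*>40g_{i'}$ holds for at most $\ell/4$ of these rounds. In that case $g^+\ge g^*/80$, because $g^+$ is the average of $\ell/2$ of the nonnegative numbers $g_{i'}$. So $g^*=O(\lambda^{-2})$ with probability at least $0.8$.
\end{proof}

\begin{lemma}\label{good}
For suitable $C_0$ and $C_1$ and large $n$, a uniformly random block is good with probability at least $0.98$.
\end{lemma}

\begin{proof}
\emph{Calm blocks.} Each quantity in \eqref{calm} has expected sum $O(t\log n)$ over all $EL$ blocks. For the first this is Lemma~\ref{plain}. For the second and third it follows from \eqref{bessel}, since the vectors $a^\pm$ are mutually orthogonal. By joint convexity, the fourth is at most $4\ell^{-2}\sum h(i,i')$, summed over $i$ in the first and $i'$ in the last part of the block, so Lemma~\ref{mart}(b) applies. As $EL\Lambda\ge t\log^2n$, the expected fraction of blocks that are not calm is $O(1/\log n)$.

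\emph{The bound on $\rho_b$.} Call $j$ \emph{wild} in an epoch if $U_{ij}>4\Lambda\Omega_j$ at some time in it. If $\Omega_j=E$, this requires $R_j>4\Lambda E$, which holds for $O(t/(\Lambda E))$ indices in expectation. Otherwise $2^u\le\Omega_j<2^{u+1}$ for some integer $u\ge0$, and the epoch contains an upcrossing of $[2^{u+1}\Lambda,2^{u+2}\Lambda]$. By Lemma~\ref{mart}(c), the expected number of wild indices, summed over all epochs, is $O(t/\Lambda)$.

In a calm block the other indices contribute at most $16\Lambda^2$ to $\norm{x_b}^2_{\Omega^{-1}}$. Hadamard's inequality therefore gives, in each epoch,
\[
\sum_b\log(1+\rho_b)=\log\det Q_{L+1}\le O(L)+O(\log n)\cdot\#\{\text{wild indices}\}.
\]
The expected total over all epochs is $O(EL)$, and the same holds on the dual side. For large $C_1$ the two bounds thus fail on an expected fraction of at most $0.01$ of the blocks.

It remains to show that the expected fraction of irregular epochs is $o(1)$.

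\emph{Condition (R1).} If its first part fails, then by Lemma~\ref{plain} all $L\ell$ waiting steps were plain rounds of size at least $\lambda^2$. By the same lemma this happens in $O(E/\lambda)$ epochs in expectation. Each $j\in\J$ accounts for an upcrossing of $[\alpha,2\alpha]$. Hence the expected sum of $|\J|$ over all epochs is at most $10t/\alpha=O(Ek/\log n)$.

\emph{Condition (R3).} Each probing sketch is independent of the matrices it measures. By \eqref{HW}, with probability $1-o(1)$ all estimates are correct within a factor two. Rows that are not added then have norm at most $3/N$, and added rows have norm at least $1/(3N)$ for one $T$. For each $T$ the squared row norms sum to at most $|\K|$. Thus $|\D_N|\le(1+18N^3)|\K|\le d$.

\emph{Condition (R2).} The sketch $\Gamma=\Gamma_u$ is independent of $\V$ and $B$. Let $\mathcal E$ be the event that
\[
\big\lVert\big(T\,\Pi_\D H(I-\Gamma\Gamma^T)\big)_{\mathcal I\mathcal I}\big\rVert_*\le\delta k\qquad\text{for both $T$, all $|\D|\le d$ and all $|\mathcal I|\le k$.}
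\]
The nuclear norm is at most twice the maximum pairing with a $\frac12$-net of the spectral unit ball, and such a net has at most $5^{k^2}$ elements. Each pairing has the form in \eqref{HW}, with $\norm\Psi\le1$ and $\norm\Psi_F^2\le k$. It exceeds $\delta k/2$ with probability at most $2e^{-c_0C_0k^2/4}$. Since $d\log n\le k^2$, there are $e^{O(k^2)}$ pairs $(\D,\mathcal I)$. So $\Prob(\mathcal E^c)\le e^{-k^2}$ for large $C_0$.

Consequently, with probability $1-o(1)$, the event $\mathcal E$ holds and has conditional probability at least $1-\delta/2$ given the first $u$ sketches. All projectors $H'$ consistent with these sketches satisfy $H'\Gamma=H\Gamma$. Thus $\norm{(T\,\Pi_\D(H-H'))_{\mathcal I\mathcal I}}_*$ is at most $2\delta k$ if $H'$ also satisfies $\mathcal E$, and it is at most $k$ in any case. Averaging over $H'$ gives
\begin{equation}\label{Bprime}
\norm{(T\,\Pi_\D(H-B'))_{\mathcal I\mathcal I}}_*\le3\delta k\qquad\text{for all such }T,\D,\mathcal I.
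\end{equation}

To replace $B'$ by $B$, let $W_j=\sum_{w=1}^\nu\norm{(B_w-B_{w-1})e_j}^2$. Each term is at most one. Since $B_we_j$ is a martingale in the unit ball, the conditional expectation of any tail of this sum is also at most one. Stopping each time the sum has grown by more than two gives $\Prob(W_j>3w)\le2^{-w}$ for integers $w$. Hence $\Ex\max_jW_j=O(\log n)$.

Now apply Lemma~\ref{mart}(c) at the end of the initial sketch, and average over $u$:
\begin{align*}
\Ex\sum_{\text{epochs}}\sum_{j\in\J}\norm{(B'-B)e_j}
&\le\frac1\alpha\,\Ex\sum_j(x_j^*+s_j^*)\norm{(B'-B)e_j}\\
&\le\frac{10t}\alpha\,\Ex\max_j\sqrt{W_j/\nu}=O\Big(\frac{E\delta k}{\log n}\Big).
\end{align*}
The inner sum on the left is therefore at most $\delta k$ in all but an expected fraction $O(1/\log n)$ of the epochs. When also $|\J|\le k$, inequality \eqref{Bprime} with $\mathcal I=\J$ gives (R2).
\end{proof}

\begin{lemma}\label{nuclear}
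In every epoch, $\norm{C_x^{1/2}C_s^{1/2}}_*=O(\eta\Lambda L)$.
\end{lemma}

\begin{proof}
Condition on $\F_{i_1}$, which fixes $B$, $\Omega$, $\K$ and the sets $\D_p$. We may assume that $X_{i_1}^TS_{i_1}\le\lambda^4\sqrt t$ and $|\D_N|\le d$, since otherwise no block is good.

Form a matrix $\mathbf X$ with one column for each block $b$ and each outcome of the finite probability space. The column is $1_{\G_b}\tilde x_b$ times the square root of the conditional probability of the outcome. Define $\mathbf S$, $\mathbf X^\sharp$ and $\mathbf S^\sharp$ in the same way. Then $C_x=[\mathbf X^\sharp,\,n^{-2}I][\mathbf X^\sharp,\,n^{-2}I]^T$, and similarly for $C_s$. Hence
\begin{equation}\label{sharp}
\norm{C_x^{1/2}C_s^{1/2}}_*\le\norm{\mathbf X^{\sharp T}\mathbf S^\sharp}_*+O(1)\le\norm{\mathbf X^T\mathbf S}_*+O(\eta\Lambda L).
\end{equation}
The second step inserts $\Omega^{1/2}\Omega^{-1/2}$ in the cross terms and uses \eqref{sizes}. We show that $\mathbf X^T\mathbf S$ is close to a matrix of low rank and has a small Frobenius norm.

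\emph{Step 1: $B$ can stand in for $H$.} Fix $p<N$, and put $\Pi=\Pi_{\D_p}$ and $C=C(B,\D_p)$. For every $x$ we have $\norm{\Pi Bx}^2=(\Pi Bx)^THx-x^TCx$, and so
\[
\norm{\Pi Bx}^2\le\norm{Hx}^2-2x^TCx .
\]
The vectors $\tilde x_b$ are supported on $\K\cup\J$, the rows of $C$ in $\K$ vanish, and $\Omega_j=1$ on $\J$. In a regular epoch, \eqref{frame} and (R1)--(R3) therefore give
\begin{align*}
\Big|\sum_{b\text{ good}}\tilde x_b^TC\tilde x_b\Big|
&\le O(\Lambda^2)\big(\norm{C_{\J\J}}_*+\sqrt E\,\norm{C_{\J\K}}_*\big)\\
&\le O(\Lambda^2)\Big(4\delta k+\sqrt E\,\big(3k/N+|\J\cap(\D_{p+1}\setminus\D_p)|\big)\Big).
\end{align*}
The sets $\D_{p+1}\setminus\D_p$ are disjoint, so the average of this bound over $p$ is $O(\Lambda^2\delta k)=O(\eta^2L)$. The dual vectors are treated in the same way, using $I-B=P+(H-B)$ and $C(I-B,\D_p)$. Taking expectations and using \eqref{sizes}, we find one $p$ for which
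\[
\norm{\Pi B\mathbf X}_F^2+\norm{\Pi(I-B)\mathbf S}_F^2=O(\eta^2L).
\]
Since $\Pi e_j=0$ for $j\in\K$, \eqref{sizes} also gives $\norm{\Pi\mathbf X}_F^2+\norm{\Pi\mathbf S}_F^2=O(\Lambda^2L)$.

\emph{Step 2: low rank.} Consider the identity
\[
I=B\Pi+\Pi(I-B)+\big[(I-\Pi)(I-B)+B(I-\Pi)\big].
\]
The bracket has rank at most $4d$. By Step 1, the other two terms contribute $(\Pi B\mathbf X)^T(\Pi\mathbf S)$ and $(\Pi\mathbf X)^T(\Pi(I-B)\mathbf S)$ to $\mathbf X^T\mathbf S$, each of nuclear norm $O(\eta\Lambda L)$. The singular values of $\mathbf X^T\mathbf S$ beyond the first $4d$ thus sum to $O(\eta\Lambda L)$, and
\begin{equation}\label{split}
\norm{\mathbf X^T\mathbf S}_*\le\sqrt{4d}\,\norm{\mathbf X^T\mathbf S}_F+O(\eta\Lambda L).
\end{equation}

\emph{Step 3: Frobenius norm.} An index $j$ lies in the support of some $\tilde x_b$ only if $X_{ij}\ge2\alpha/E$ at some time $i\ge i_1$. By the maximal inequality this has conditional probability at most $EX_{i_1j}/(2\alpha)$. With \eqref{frame} we obtain
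\[
\mathbf X\mathbf X^T\preceq O(\Lambda^2E^2/\alpha)\diag(X_{i_1})=O(\lambda^{449})\diag(X_{i_1}),
\]
and likewise for $\mathbf S$. Hence
\[
\norm{\mathbf X^T\mathbf S}_F=\sqrt{\tr\mathbf X\mathbf X^T\mathbf S\mathbf S^T}=O\Big(\lambda^{449}\sqrt{X_{i_1}^TS_{i_1}}\Big)=O(\lambda^{451}t^{1/4}).
\]
As $d=200\lambda^{471}t$, the first term in \eqref{split} is $O(\lambda^{687}t^{3/4})=O(\lambda^{-313}t)$. On the other hand, $\eta\Lambda L\ge\lambda^{-211}t$. The lemma now follows from \eqref{sharp} and \eqref{split}.
\end{proof}

\section{Application to Lasso}\label{sec:lasso}

For $A\in\R^{m\times n}$ we use the Newton oracle for the subspace $\{(x,Ax)\mid x\in\R^n\}$. One call minimizes a strictly convex quadratic function of $(x,Ax)$.

\begin{theorem}
Let $\tau>0$ and $\epsilon\in(0,1/2)$, and let $\beta>0$ be a known bound on $\norm{Ax-b}_\infty$ over the ball $\norm x_1\le\tau$. There is a randomized algorithm that finds a feasible point of \eqref{LS} with objective within $\epsilon\beta^2$ of the optimum. For every $A$, its expected number of calls is
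\[
O\Big(\big(n+m\log(m/\epsilon)\big)^{0.4999}\log\frac{m+n}\epsilon\Big).
\]
\end{theorem}

\begin{proof}
We replace each square by a small linear program, in the spirit of Ben-Tal and Nemirovski \cite{BN}, using the sawtooth expansion in \cite{Yar}. For $y_0\in[0,1]$ let
\[
F_K(y_0)=\max\Big\{\sum_{k=1}^K4^{-k}y_k\Bigm|0\le y_k\le2\min\{y_{k-1},1-y_{k-1}\},\ 1\le k\le K\Big\}.
\]
Then $0\le y_0(1-y_0)-F_K(y_0)\le4^{-K-1}$. This follows by induction from $F_K(y_0)=\frac14\max_{y_1}(y_1+F_{K-1}(y_1))$. Indeed, $y_1+y_1(1-y_1)$ is increasing on $[0,1]$, and it equals $4y_0(1-y_0)$ at the largest admissible $y_1$.

Write $x=x^+-x^-$ with $x^\pm\ge0$ and $\mathbf 1^T(x^++x^-)\le\tau$. For each row $i$ put
\[
y_{i0}=\tfrac12+(Ax-b)_i/(4\beta)\in[\tfrac14,\tfrac34],
\]
and introduce variables $y_{i1},\dots,y_{iK}$ constrained as above. Then $f(x)=8\beta^2\sum_i(\frac14-y_{i0}(1-y_{i0}))$. With $K=\lceil\log_4(4m/\epsilon)\rceil$, it suffices to maximize $\sum_i\sum_{k\ge1}4^{-k}y_{ik}$ to within $\epsilon/16$.

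This linear program has $2n+1+3mK$ inequalities. Divide the slacks of the first $2n+1$ by $\tau$, and those of the upper bounds on the $y_{ik}$ by two. All slacks then lie in $[0,1]$, and in terms of them the problem has the form \eqref{LP}. At $x_j^\pm=\tau/(2n+1)$ and $y_{ik}=1/4$ for $k\ge1$, every slack is at least $1/(2n+8)$.

The slack vector is a known injective affine function of $(x,Ax,x^++x^-,y)$. Minimizing a strictly convex quadratic function of it over the last two groups of variables leaves a known strictly convex quadratic function of $(x,Ax)$. Each call for the linear program is thus one call for $A$, and Theorem~\ref{main} applies.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that linear programs and Lasso problems can be solved with polynomially fewer Newton systems than the square-root bound of interior-point theory. No assumption on the structure or coherence of the matrix is needed. The gain comes from taking the metric from the conditional covariance of future primal and dual increments, rather than from a barrier at the current point.

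The proof does not show that diagonal metrics suffice, nor that the work between calls can be made polynomial. These two questions, and the true randomized exponent, are left open.

\appendix
\section{Proof of Lemma~\ref{warm}}\label{app}

Scale so that $\mu=1$. Put $u=x^*-\hat x$ and $w=s^*-\hat s$, so that $u^Tw=-K$. Call a pair \emph{$\theta$-feasible} if $x\in\hat x+\theta u+\V$ and $s\in\hat s+\theta w+\V^\perp$. The algorithm knows $u$ modulo $\V$ and $w$ modulo $\V^\perp$. Fix a small absolute constant $\gamma>0$. Starting from $(\hat x,\hat s)$ at $\theta=0$, we maintain a positive $\theta$-feasible pair whose error $e=\mathbf 1-xs$ has norm at most $2\gamma^2$.

\paragraph{The step.} For $\kappa\ge0$, let $(\Delta x,\Delta s)$ lead to a $(\theta+\kappa)$-feasible pair and satisfy $s\Delta x+x\Delta s=e$. This direction is affine in $\kappa$ and is found with two calls with $M=\diag(s/x)$. Call $\max\{\norm{s\Delta x},\norm{x\Delta s}\}$ its length. At $\kappa=0$ we have $\Delta x\perp\Delta s$, so the length is $O(\gamma^2)$.

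Take the largest $\kappa\le1-\theta$ for which the length is at most $\gamma$. The new pair is positive and has error $\norm{\Delta x\Delta s}\le2\gamma^2$. The step is \emph{final} if it reaches $\theta=1$. Otherwise its length is exactly $\gamma$, and $s\Delta x=e-x\Delta s$ gives $-\Delta x^T\Delta s\ge\gamma^2/2$.

\paragraph{A potential.} Let $\psi(x,s,\theta)=-w^Tx-u^Ts-\theta K$. The difference between a $(\theta+\kappa)$-feasible and a $\theta$-feasible pair satisfies $(\Delta x-\kappa u)^T(\Delta s-\kappa w)=0$. Equivalently,
\begin{equation}\label{pot}
\kappa\,\Delta\psi=-\Delta x^T\Delta s .
\end{equation}
Hence $\psi(x^*,s^*,1)-\psi(\hat x,\hat s,0)=K$, and each nonfinal step increases $\psi$ by at least $\gamma^2/(2\kappa)$.

We claim that the next step is final once $\psi(x,s,\theta)>\psi(x^*,s^*,1)$ with $\theta<1$. In that case \eqref{pot} gives $(x^*-x)^T(s^*-s)>0$, that is,
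\[
\norm{\sqrt{x^*s}-\sqrt{s^*x}}^2<\norm{\mathbf 1-\sqrt{xs}}^2=O(\gamma^4).
\]
Since $(x^*s)(s^*x)=\mathbf 1-e$, both $x^*s$ and $s^*x$ are within $O(\gamma^2)$ of $\mathbf 1$ in norm. Thus $(x^*-x,s^*-s)$ has length $O(\gamma^2)$, and it satisfies the step equation for $\kappa=1-\theta$ up to a residual of norm $O(\gamma^4)$. The exact direction differs from it by a pair in $\V\times\V^\perp$ of length $O(\gamma^4)$. Its length is therefore below $\gamma$, which proves the claim.

If the first $J+1$ steps are nonfinal, it follows that $\sum_{j\le J}\gamma^2/(2\kappa_j)\le K$, while $\sum_{j\le J}\kappa_j\le1$. By Cauchy--Schwarz, $J^2\le2K/\gamma^2$. \qed

\end{document}
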